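# HOW MUCH CAN SMOOTHING IMPROVE SAMC? SHARP MINIMAX BOUNDS FOR MODEL SELECTION WITH LOCAL MOVES

Claude

*Autonomous unpublished manuscript*

Liang [*Ann. Statist.* **37** (2009) 2626–2654] proposed to accelerate stochastic approximation Monte Carlo (SAMC) by smoothing across neighboring subregions. We determine how much smoothness can reduce the worst-case mean squared error of the log-weights. We assume that moves connect only neighboring subregions and that neighbors have overlap at least $c$. The cost $n$ is the number of exact draws within subregions, and the number $m$ of subregions tends to infinity.

For ordered models and $n\gg(m\log m)^2$, Hölder smoothness of any order gives no first-order gain. The minimax risk for the log odds of the two extreme models is $(2+o(1))m^2/(cn)$, whether the log-weights are known to be linear or merely have bounded increments. For the whole vector of log-weights it is $(\pi^2/32+o(1))m^2/(cn)$, with or without Hölder smoothness. Unsmoothed SAMC, with suitable gain factors and sampling frequencies, attains both constants from a cold start. For two-way partitions and $n\gg m\log m$, smoothness of order $\alpha$ divides the minimax risk asymptotically by $\max\{1,\alpha\log m/\log(n/m)\}$.

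*AMS subject classifications.* 65C05, 62C20, 60J22.
*Key words and phrases.* Minimax risk, model selection, reversible jump, smoothing, stochastic approximation Monte Carlo, Wang–Landau algorithm.

**1. Introduction.** Let $\psi$ be an unnormalized density on a space $\mathcal X$ that has been divided into subregions $E_1,\dots,E_m$. The Wang–Landau algorithm [Wang and Landau (2001)] and SAMC [Liang, Liu and Carroll (2007)] estimate the log-weights

$$g_i=\log\int_{E_i}\psi(x)\,dx, \tag{1}$$

up to a common constant, by penalizing each subregion whenever it is visited. In Bayesian model selection, $E_i$ is the $i$th model, $g_j-g_i$ is a log posterior odds, and the sampler usually passes between consecutive models by birth and death moves [Green (1995)].

Liang (2009) observed that consecutive models often have similar weights. His smoothing-SAMC (SSAMC) algorithm therefore spreads each penalty over nearby subregions. He proved its convergence, reported errors about half as large as those of SAMC, and suggested that more refined smoothers would do better still. He also mentioned larger gains when the subregions form a contingency table. In this paper, we ask how large the gain can be, for any smoother.

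For fixed $m$ and an increasingly long run, the behavior of SAMC is well understood. Fort et al. (2015) prove a central limit theorem, and Tan (2017) finds the optimal gain factor. Zhang et al. (2017) compare single-bin and kernel updates and conclude that the former are optimal for very long runs. These results do not settle our question. With $m$ fixed, a smoothness class contains an open set of weight vectors, so its benefit is expected to appear only when $m$ grows with the run length. Other studies treat exit times with three subregions [Fort et al. (2014)] and ergodicity at constant gain [Jourdain, Lelièvre and Zitt (2021)].

Lower bounds for normalizing constants are available up to constant factors. Kolmogorov (2018) and Guo et al. (2026) treat Gibbs families. The closest work is Micaletto (2026). For a fixed allocation of draws, it bounds the error of a log ratio from above and below by an effective resistance, which is of order $m^2$ along a chain of $m$ distributions. These works impose no smoothness on the weights. Moreover, a bound up to a constant factor cannot decide whether smoothing halves the error.

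We obtain the exact constants as $m$ and the run length grow together. The lower bounds allow adaptive sampling and arbitrary evaluations of $\psi$, and they hold over smooth classes. For ordered models the matching upper bound is attained by SAMC without smoothing, even across barriers of height proportional to $m$. For contingency tables smoothness does help, by a factor that we compute and that is at most of order $\log m$.

Section 2 formulates the problem. Sections 3 and 4 describe the results for ordered models and for tables. Section 5 reexamines the numerical examples of Liang (2009), and Section 6 discusses the scope of the results. Formal statements and proofs are in the Appendix.

**2. The estimation problem.** We index the subregions by $V=\{1,\dots,L\}^d$, where $d=1$ or $2$ and $m=L^d$, and write $i\sim j$ for nearest neighbors. A *problem* consists of $\mathcal X$, the partition, a proposal density $q(x,y)$, and a function $\psi\ge0$ for which every $g_i$ is finite. Let $f_i=e^{-g_i}\psi I_{E_i}$ and

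$$a_{ij}(z)=\int_{E_i}\int_{E_j}\min\{f_i(x)q(x,y),\,z f_j(y)q(y,x)\}\,dy\,dx,\qquad z>0. \tag{2}$$

Then $a_{ij}$ is nondecreasing and $a_{ij}(z)=za_{ji}(1/z)$. Fix $c\in(0,1/(2d))$. All problems are assumed to satisfy two conditions.

($A_1$) (*Local moves*) If $x\in E_i$ and $y\in E_j$, then $q(x,y)=0$ unless $j=i$ or $j\sim i$.

($A_2$) (*Overlap*) $a_{ij}(1)\ge c$ whenever $i\sim j$.

The overlap $a_{ij}(1)$ is the probability that a Metropolis–Hastings (MH) step started from $f_i$ enters $E_j$, once the two subregions have been given equal weight. Thus no value of $c$ above $1/(2d)$ is possible.

An *algorithm with budget $n$* knows $\mathcal X$, the partition and $q$. It may request $n$ exact draws, each from an $f_i$ of its choice. It may also evaluate $\psi$ at $n'$ points of its choice, where $n'\ge2n$ is an arbitrary function of $m$ and $n$. All choices may be adaptive and randomized. Exact draws idealize the assumption in Liang (2009) that the chain mixes quickly within each subregion. The class includes SSAMC with any smoother, reversible jump MCMC, and any postprocessing of their output.

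The algorithm returns a vector $\hat g$. We consider the *odds loss* (for $d=1$) and the *profile loss*,

$$\ell_{\rm o}=\{(\hat g_m-\hat g_1)-(g_m-g_1)\}^2,\qquad \ell_{\rm p}=\min_{z\in\mathbb R}\frac1m\sum_{i\in V}(\hat g_i-g_i-z)^2. \tag{3}$$

Let $R_{\rm o}(\mathcal G)$ and $R_{\rm p}(\mathcal G)$ be the minimax expected losses over all problems with $g\in\mathcal G$.

Three classes express increasing knowledge about the weights. Fix $B,r,\alpha>0$, and let $g^0$ be a known vector with $|g^0_i-g^0_j|\le B/2$ for $i\sim j$, for example $g^0=0$.

- $\mathcal G_{\rm all}$ contains every $g$ with $|g_i-g_j|\le B$ for $i\sim j$.
- $\mathcal G_\alpha$ contains the vectors $g_i=g_i^0+\phi(i/L)+\text{Const}$, where $\phi$ has Hölder norm $\|\phi\|_{C^\alpha([0,1]^d)}\le r$.
- $\mathcal G_{\rm lin}$ is defined in the same way with $\phi(x)=\beta x_1$ and $|\beta|\le r$.

The last two classes lie in $\mathcal G_{\rm all}$ when $m$ is large. We write $a\ll b$ for $a/b\to0$. The symbol $\pi$ without a subscript is the usual constant.

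**3. Bayesian model selection problems.** Let $d=1$, and let $\pi_1,\dots,\pi_m$ be the desired sampling frequencies. Start from any model $J_0$ and from $\theta_{0,i}=-\log\pi_i$, which uses no information about $g$. For $t=1,\dots,n$, perform the following steps.

SAMC ALGORITHM.

(a) (*Sampling*) Draw a point from $f_{J_{t-1}}$. Apply one MH step with proposal $q$ and target proportional to $\sum_i\psi(x)e^{-\theta_{t-1,i}}I(x\in E_i)$. Let $J_t$ be the resulting model.

(b) (*Weight updating*) For every $i$, set

$$\theta_{t,i}=\theta_{t-1,i}+\gamma_t\,\frac{I(J_t=i)-\pi_i}{m\pi_i}. \tag{4}$$

The estimate is $\hat g_i=\theta_{n,i}+\log\pi_i$. For $\pi_i=1/m$, (4) is the original SAMC update. The scaling for other frequencies is that of Tan (2017). We use the gain factors

$$\frac1{\gamma_{t+1}}=\frac1{\gamma_t}+\frac1m\min\Big\{1,\frac1{\gamma_t\sqrt n}\Big\},\qquad \frac m{\sqrt n}\ll\gamma_0\ll\frac1{\log n}. \tag{5}$$

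Such a $\gamma_0$ exists when $n\gg(m\log m)^2$. The gain decreases geometrically for $o(n)$ steps and then behaves like $m/t$, in the spirit of Belardinelli and Pereyra (2007). Some initial phase is needed. The usual gain $m/\max\{m,t\}$ has total at most $m(1+\log n)$, whereas learning $g_i=Bi$ with uniform frequencies requires a total penalty of about $Bm^2/2$.

Our first result is that, as $m\to\infty$ with $n\gg(m\log m)^2$,

$$R_{\rm o}(\mathcal G_{\rm lin})\sim R_{\rm o}(\mathcal G_\alpha)\sim R_{\rm o}(\mathcal G_{\rm all})\sim\frac{2m^2}{cn}, \tag{6}$$

$$R_{\rm p}(\mathcal G_\alpha)\sim R_{\rm p}(\mathcal G_{\rm all})\sim\frac{\pi^2}{32}\,\frac{m^2}{cn}. \tag{7}$$

SAMC with uniform frequencies attains (6). Thus an algorithm that is told that the log-weights lie on a line has no better first-order guarantee for the odds than SAMC has on a rugged landscape.

For the profile loss, uniform SAMC has risk at most $(1/3+o(1))m^2/(cn)$. This is within a factor $32/(3\pi^2)\approx1.08$ of (7). The remaining gap is closed without smoothing, by letting the frequencies approach the semicircle law $\pi_i\propto\sqrt{i(m-i)}$. Even exact linearity can improve on uniform SAMC by at most a factor 2 in worst-case profile risk.

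The intuition is that local moves measure the differences $g_{i+1}-g_i$. Their errors accumulate like a random walk, whose size comes mostly from slowly varying components. A smoother cannot distinguish those components from the signal. There is a classical analogue: the empirical distribution function remains asymptotically minimax under shape restrictions [Kiefer and Wolfowitz (1976)].

**4. Jointly partitioned sample spaces.** Let $d=2$. Errors in relative measurements accumulate only logarithmically on a planar grid [see, e.g., Barooah and Hespanha (2007)]. Every scale then contributes equally, and a smoother can remove the fine scales. As $m\to\infty$ with $n\gg m\log m$, we prove

$$R_{\rm p}(\mathcal G_{\rm all})\sim\frac{m\log m}{2\pi cn},\qquad R_{\rm p}(\mathcal G_\alpha)\sim\frac{m}{2\pi cn}\min\Big\{\log m,\ \frac1\alpha\log\frac nm\Big\}, \tag{8}$$

while $R_{\rm p}(\mathcal G_{\rm lin})$ is of exact order $m/n$.

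For example, when $n=m^2$, smoothness of order $\alpha\ge1$ divides the risk by $\alpha$. When $n=m^{1+o(1)}$, the gain is unbounded. This supports Liang's remark that smoothing is more useful for tables. It also shows that even linearity gains only a factor of order $\log m$. The upper bounds in (8) use acceptance counts and least squares, and we do not claim that SAMC or SSAMC attains them.

**5. The two numerical examples.** The improvements reported in Liang (2009) may seem to be at odds with (6) and (7). Two features of those experiments are relevant. We use the notation of that paper, in which $\kappa$ samples are drawn per iteration, the gain is $T_0/\max\{T_0,t\}$, and $\Lambda$ is the range of the partitioning function.

First, the truncated kernel gives no weight to any other subregion once $t\ge9T_0m^2/\Lambda^2$. With $\kappa=20$, smoothing has therefore stopped by iteration 942 of 500,000 in the mixture example, and by iteration 45 of 100,000 in the change-point example.

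Second, SSAMC gives each sample the penalty $\gamma_t/\kappa$, which equals $T_0/n$ after $n=\kappa t$ samples. The experiments divide $T_0$ by $\kappa$, so SSAMC has a smaller gain per sample than SAMC. For the linearized Wang–Landau algorithm with $T_0>m/2$, Theorem 3.6 of Fort et al. (2015) gives an asymptotic variance proportional to $T_0^2/(2T_0-m)$. Table 1 evaluates this formula, counting nonempty subregions only.

TABLE 1. *Ratio of the error of SAMC to that of SSAMC. Observed values are ratios of summed root mean squared errors or standard deviations in Tables 1 and 2 of Liang (2009).*

| Example | $T_0$, SAMC | $T_0$, SSAMC | Predicted from $T_0$ alone | Observed |
|---|---|---|---|---|
| Mixture, $\kappa=5$ | 500 | 100 | 2.0 | 1.8 |
| Mixture, $\kappa=10$ | 500 | 50 | 2.5 | 2.4 |
| Mixture, $\kappa=20$ | 500 | 25 | 1.9 | 2.4 |
| Change-point | 100 | 5 | 2.0 | 2.4 |

This comparison is heuristic, because the examples do not meet all the hypotheses of that theorem or of ours. It suggests that the smaller gain explains most of the reported improvement.

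**6. Discussion.** Under local moves, the value of smoothness depends on the dimension of the partition. For ordered models, Hölder smoothness has no first-order value, and effort is better spent on the gain factors and sampling frequencies. For two-way tables, its value is given by (8).

These are statements about worst-case risk. They leave room for gains on particular problems, in short runs, or with moves that connect distant subregions. In particular, our analysis of SAMC does not cover budgets between $m^2$ and $(m\log m)^2$. We have also not determined the exact constants when a single Markov step replaces the exact draw within a model.

## APPENDIX: THEORETICAL RESULTS

Section A.1 states the theorems. Section A.2 gives a general lower bound, and Sections A.3–A.5 prove the theorems in turn. The letter $C$ denotes constants that do not depend on $m$, $n$ or the problem, and $m$ is taken sufficiently large.

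**A.1. Minimax theorems.** Throughout, ($A_1$) and ($A_2$) hold, $c,B,r,\alpha$ are fixed, and $m\to\infty$.

THEOREM A.1. *Let $d=1$ and $n\gg m^2$. Then*

$$R_{\rm o}(\mathcal G_{\rm lin})\ge(2-o(1))\frac{m^2}{cn},\quad R_{\rm p}(\mathcal G_\alpha)\ge\Big(\frac{\pi^2}{32}-o(1)\Big)\frac{m^2}{cn},\quad R_{\rm p}(\mathcal G_{\rm lin})\ge\Big(\frac16-o(1)\Big)\frac{m^2}{cn}.$$

THEOREM A.2. *Let $d=1$ and $n\gg(m\log m)^2$. Suppose that $\pi_i\ge1/(\bar bm)$ for all $i$ and a fixed $\bar b$. Then the SAMC algorithm of Section 3, with the gain factors (5), satisfies*

$$E\{(\hat g_j-\hat g_i)-(g_j-g_i)\}^2\le\frac2{cn}\sum_{k=i}^{j-1}\frac1{\min(\pi_k,\pi_{k+1})}+o\Big(\frac{m^2}n\Big), \tag{9}$$

*uniformly over $i<j$, the initial model, and all problems with $\max_kg_k-\min_kg_k\le Bm$.*

THEOREM A.3. *Let $d=2$ and $n\gg m\log m$. Then (8) holds, and $R_{\rm p}(\mathcal G_{\rm lin})$ lies between two positive constant multiples of $m/n$.*

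The first two theorems imply the claims of Section 3. For (6), take $\pi_k=1/m$ in (9), and note that $\mathcal G_\alpha$ contains $\mathcal G_{\rm lin}$ with a smaller $r$. For (7), note that $\ell_{\rm p}$ is $m^{-2}$ times the sum over $i<j$ of the squares in (9). If $\pi_k\propto p(k/m)$ for a positive continuous density $p$ on $[0,1]$, then

$$E\ell_{\rm p}\le\frac{2m^2}{cn}\Big\{\int_0^1\frac{x(1-x)}{p(x)}\,dx+o(1)\Big\}.$$

The integral is $1/6$ for $p=1$. For $p\propto\sqrt{x(1-x)}+\epsilon$, it tends to $(\pi/8)^2$ as $\epsilon\to0$. Letting $\epsilon\to0$ sufficiently slowly gives (7).

**A.2. A general lower bound.** In this section, the neighbors of $i\in V$ are taken in $\mathbb Z^d$. A *contrast* is a linear form on $\mathbb R^V$ that vanishes on constants. Let $\mathcal H$ be a finite-dimensional space of functions on $\mathbb Z^d$. Let $\nu$ be a compactly supported probability density on $\mathcal H$ with $\sqrt\nu$ Lipschitz, and put $\mathcal I_\nu(\phi)=4\int(\partial_\phi\sqrt\nu)^2$ for $\phi\in\mathcal H$.

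LEMMA A.1. *There are constants $\delta_0,C>0$, depending only on $c$ and $d$, with the following property. Let $\delta\le\delta_0$. Suppose that every $h$ in the support of $\nu$ satisfies $g^0+h|_V\in\mathcal G$ and $|h_j-h_i|\le\delta$ for $i\in V$, $j\sim i$. Define*

$$\mathcal I_i(\phi)=\Big(\frac c4+C\delta\Big)\sum_{j\sim i}(\phi_j-\phi_i)^2+C\Big\{\sum_{j\sim i}(\phi_j-\phi_i)\Big\}^2.$$

*Then, for any finite family of contrasts $F_a$ and directions $\phi^a\in\mathcal H$, every algorithm with budget $n$ satisfies*

$$\sup E\sum_aF_a(\hat g-g)^2\ge\frac{\{\sum_aF_a(\phi^a)\}^2}{n\max_{i\in V}\sum_a\mathcal I_i(\phi^a)+\sum_a\mathcal I_\nu(\phi^a)}, \tag{10}$$

*where the supremum is over problems with $g\in\mathcal G$.*

PROOF. We hide the support of $\psi$ in a much larger space, so that evaluations reveal almost nothing. This realizes the view of Kong et al. (2003) that the underlying measure is the unknown. We then apply the van Trees argument [Gill and Levit (1995)].

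*The problems.* For $i\in V$ and $j\sim i$, put

$$p_{ij}=c\exp\{(\delta+h_j-h_i)/2\}\in[c,ce^\delta],\qquad p_{ii}=1-\sum_{j\sim i}p_{ij}.$$

Choose $\delta_0$ with $2dce^{\delta_0}<1$, so that $p_{ii}$ is bounded away from zero. Note that $e^{h_i}p_{ij}=e^{h_j}p_{ji}$ for neighbors in $V$.

Take large integers $Q$ and $M$. Let $E_i$ consist of the triples $(i,j,z)$ with $j=i$ or $j\sim i$, and $1\le z\le M$, under counting measure. The proposal sends $(i,j,z)$ to $(j,i,z)$ if $j\in V$, and leaves it fixed otherwise.

For each unordered pair $\{i,j\}$ that occurs, take a vector $U_{ij}=U_{ji}\in[0,1]^M$ with sum $Qe^{h_i}p_{ij}$ and at most one fractional entry. Permute the entries of these vectors independently and uniformly at random, and set

$$\psi(i,j,z)=e^{g_i^0}U_{ij}(z).$$

For every choice of the permutations, $g_i=g_i^0+h_i+\log Q$, condition ($A_1$) holds, and $a_{ij}(1)=\min(p_{ij},p_{ji})\ge c$.

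*Reduction to multinomial observations.* A draw from $f_i$ selects $j$ with probability $p_{ij}$, and then an entry of $U_{ij}$ with probability proportional to its value. Reveal the permutations only as they are needed. Call a run exceptional if a draw selects a fractional or previously revealed entry, or if an evaluation at an unrevealed position finds a nonzero entry. This has probability at most

$$C'\{n^2/Q+n'Q/(M-n-n')\},$$

where $C'$ is uniform over the support of $\nu$ and does not depend on $Q$ or $M$.

Until a run becomes exceptional, each draw returns a uniformly chosen unrevealed position, whose entry is 1. Each evaluation at an unrevealed position returns 0. These answers can be simulated from the observed indices $j$ alone.

We may clip each $F_a(\hat g-g^0)$ to the smallest interval containing the values of $F_a(h)$ on the support of $\nu$. This does not increase the loss, and it makes the loss bounded. Let $M\to\infty$ and then $Q\to\infty$. It now suffices to bound the Bayes risk under $\nu$ in the following experiment: at times $t=1,\dots,n$, choose $i_t$ adaptively and observe $j_t$ with law $p_{i_t\cdot}$.

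*The information bound.* The Fisher information of one observation at $i$, in direction $\phi$, is

$$\frac14\sum_{j\sim i}p_{ij}(\phi_j-\phi_i)^2+\frac1{4p_{ii}}\Big\{\sum_{j\sim i}p_{ij}(\phi_j-\phi_i)\Big\}^2\le\mathcal I_i(\phi),$$

because $p_{ij}=c+O(\delta)$. Let $Z_a=\partial_{\phi^a}\log\{\nu(h)\prod_tp_{i_tj_t}\}$. Given $h$, the scores of the observations are martingale differences. Hence

$$EZ_a^2\le\mathcal I_\nu(\phi^a)+E\sum_t\mathcal I_{i_t}(\phi^a),$$

and $\sum_aEZ_a^2$ is at most the denominator in (10). For any bounded estimator $T_a$, integration by parts in $h$ gives $E[\{T_a-F_a(h)\}Z_a]=F_a(\phi^a)$. Sum over $a$ and apply the Cauchy–Schwarz inequality. □

**A.3. Proof of Theorem A.1.** Let $\mathcal H$ consist of the functions $i\mapsto\phi(i/m)$, where $\phi$ ranges over a fixed finite-dimensional space of polynomials. For $\mathcal G_{\rm lin}$, use only the multiples of $x$. Choose $\nu$ independently of $m$, supported close enough to zero for the class in question. Then Lemma A.1 applies with $\delta=O(1/m)$. Uniformly over bounded sets of $\phi$,

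$$\mathcal I_i(\phi)=\frac c{2m^2}\{\phi'(i/m)^2+O(1/m)\},\qquad\mathcal I_\nu(\phi)=O(1)=o(n/m^2). \tag{11}$$

The single contrast $F(g)=g_m-g_1$ with $\phi(x)=x$ gives the first bound.

For the profile loss, take $F_a(g)=m^{-1/2}(g_a-m^{-1}\sum_ig_i)$ for $a=1,\dots,m$, so that $\sum_aF_a(\hat g-g)^2=\ell_{\rm p}$. Let $P(x,s)$ be a polynomial with $\int_0^1P(x,s)^2dx\le1$ for all $s\in[0,1]$. Put

$$\phi^a(y)=m^{-1/2}\int_0^yP(a/m,s)\,ds,$$

and choose the polynomial space to contain these functions. By (11), the denominator in (10) is at most $(1+o(1))cn/(2m^2)$. By convergence of Riemann sums,

$$\sum_aF_a(\phi^a)\to A(P):=\int_0^1\!\!\int_0^1k(x,s)P(x,s)\,dx\,ds,\qquad k(x,s)=s-I(s>x).$$

The minimax risk is therefore at least $\{2A(P)^2-o(1)\}m^2/(cn)$.

For $\mathcal G_{\rm lin}$, the choice $P=\sqrt{12}\,(x-1/2)$ makes every $\phi^a$ linear and gives $A(P)^2=1/12$.

For $\mathcal G_\alpha$, note that $\int_0^1k(x,s)^2dx=s(1-s)$. For $\epsilon>0$, the map

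$$s\mapsto k(\cdot,s)/\{\sqrt{s(1-s)}+\epsilon\}$$

is thus a continuous curve in the open unit ball of $L^2[0,1]$. Polynomials in $(x,s)$ are dense in $C([0,1];L^2[0,1])$, so admissible $P$ approximate this curve uniformly. Letting $\epsilon\to0$, we can make $A(P)$ arbitrarily close to $\int_0^1\sqrt{s(1-s)}\,ds=\pi/8$. □

**A.4. Proof of Theorem A.2.** We work with unnormalized exponentiated weights, as in self-healing umbrella sampling [Fort et al. (2017)]. The main point is that their differences are martingales up to a controlled remainder, however far the algorithm is from equilibrium.

*The gain factors.* Put $\Gamma_t=m^{-1}\sum_{u=1}^t\gamma_u$. By (5), $\gamma_t/\gamma_{t+1}=1+\min(\gamma_t,n^{-1/2})/m$. Consequently, for $s\le t$,

$$\Gamma_t-\Gamma_s\ge\sqrt n(\gamma_s-\gamma_t),\qquad\gamma_se^{\Gamma_s}\le e^{\gamma_0}\gamma_te^{\Gamma_t}. \tag{12}$$

Let $t^*$ be the first time at which $\gamma_t\le n^{-1/2}$. Since (5) implies $m\log n\ll\sqrt n$,

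$$t^*=O(m\sqrt n\log n)=o(n),\qquad\gamma_{t^*}\sim n^{-1/2},\qquad\gamma_n\sim m/n. \tag{13}$$

*The weights.* Define

$$b_i=\frac1{m\pi_i}\le\bar b,\qquad w_{t,i}=\pi_i\exp(\theta_{t,i}-g_i+\Gamma_t),\qquad D_t=\log\frac{\max_iw_{t,i}}{\min_iw_{t,i}}.$$

Step $t$ multiplies the coordinate $i=J_t$ of $w$ by $e^{\gamma_tb_i}$ and leaves the others unchanged. Thus each $w_{t,i}$ is nondecreasing in $t$, and

$$\bar w_t:=\prod_iw_{t,i}^{\pi_i}=\bar w_0e^{\Gamma_t}$$

is nonrandom. The error in (9) is $\log(w_{n,j}/w_{n,i})$. Also, $D_0\le Bm$ and

$$\max_iw_{t,i}\big/\max_iw_{s,i}\ge\exp(\Gamma_t-\Gamma_s-D_s). \tag{14}$$

Put $\tau_{u,k}=\gamma_ub_kw_{u,k}I(J_u=k)$. Since $1\le x/(1-e^{-x})\le1+x$ for $x>0$,

$$w_{u,k}-w_{u-1,k}\le\tau_{u,k}\le(1+\bar b\gamma_u)(w_{u,k}-w_{u-1,k}). \tag{15}$$

*The martingale.* Let $\mathcal F_u=\sigma(J_0,\dots,J_u)$, and run one extra sampling step to define $J_{n+1}$. For $1\le k<m$, define $\rho_{u,k}$ by

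$$\frac1{\rho_{u,k}}=\int_{E_k}\int_{E_{k+1}}\min\Big\{\frac{f_k(x)q(x,y)}{b_kw_{u,k}},\frac{f_{k+1}(y)q(y,x)}{b_{k+1}w_{u,k+1}}\Big\}\,dy\,dx.$$

Then $\rho_{u,k}$ is nondecreasing in $u$, and ($A_2$) gives

$$\rho_{u,k}\le c^{-1}\max(b_kw_{u,k},\,b_{k+1}w_{u,k+1}). \tag{16}$$

Given $\mathcal F_u$, the sampler moves from $k$ to $k+1$ with probability $b_kw_{u,k}/\rho_{u,k}$, and from $k+1$ to $k$ with probability $b_{k+1}w_{u,k+1}/\rho_{u,k}$. Fix $i<j$ and set

$$S_{u,k}=I(J_u>k)-\tfrac12,\qquad Y_u=\sum_{k=i}^{j-1}\gamma_u\rho_{u,k}(S_{u+1,k}-S_{u,k}).$$

By ($A_1$), at most one term of $Y_u$ is nonzero. Therefore

$$E(Y_u\mid\mathcal F_u)=\tau_{u,i}-\tau_{u,j},\qquad E(Y_u^2\mid\mathcal F_u)=\sum_{k=i}^{j-1}\gamma_u\rho_{u,k}(\tau_{u,k}+\tau_{u,k+1}). \tag{17}$$

Let $\xi_u=Y_u-E(Y_u\mid\mathcal F_u)$.

LEMMA A.2. *For $0\le s<t\le n$,*

$$w_{t,i}-w_{t,j}=w_{s,i}-w_{s,j}-\sum_{u=s+1}^t\xi_u+\mathrm{Rem}, \tag{18}$$

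*where*

$$|\mathrm{Rem}|\le\bar b\gamma_s(w_{t,i}+w_{t,j})+\sum_{k=i}^{j-1}\Big\{\gamma_t\rho_{t,k}+\sum_{u=s+1}^{t-1}(\gamma_u-\gamma_{u+1})\rho_{u,k}\Big\}. \tag{19}$$

PROOF. By (15) and (17), Rem differs from $\sum_{u=s+1}^tY_u$ by at most the first term of (19). Fix $k$ and put $A_u=\gamma_u\rho_{u,k}$. Since $|S_{u,k}|=1/2$, summation by parts bounds $|\sum_{u=s+1}^tA_u(S_{u+1,k}-S_{u,k})|$ by

$$\frac12\Big(A_{s+1}+A_t+\sum_{u=s+1}^{t-1}|A_u-A_{u+1}|\Big)=A_t+\sum_{u=s+1}^{t-1}(A_u-A_{u+1})_+.$$

Monotonicity of $\rho_{u,k}$ gives $(A_u-A_{u+1})_+\le(\gamma_u-\gamma_{u+1})\rho_{u,k}$. □

LEMMA A.3. *There are a constant $C_0\ge1$ and an event $\Omega_0$ of probability at least $1-n^{-4}$ on which the following holds. Whenever $0\le s<t\le n$, $i<j$ and $x:=\gamma_s(j-i)\log n\le1$,*

$$\max_{i\le k\le j}w_{t,k}-\min_{i\le k\le j}w_{t,k}\le\max_{1\le k\le m}w_{s,k}+C_0\sqrt x\max_{i\le k\le j}w_{t,k}. \tag{20}$$

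PROOF. We use the inequality of Freedman (1975). If a martingale starts at zero, has differences bounded by $b$, and has total conditional variance at most $v$, then its absolute value exceeds $\lambda$ with probability at most $2\exp\{-\lambda^2/(2v+2b\lambda)\}$.

Let $W_u=\max_{i\le k\le j}w_{u,k}$. Condition on $\mathcal F_s$, and take a level $H=2^lW_s$ with $l\in\{0,\dots,n\}$. By (16), the martingale $\sum_{u=s+1}^t\xi_uI(W_u\le H)$ has differences bounded by $C\gamma_sH$. By (15) and telescoping,

$$\sum_u\tau_{u,k}I(W_u\le H)\le2H,\qquad i\le k\le j.$$

Hence, by (17), the total conditional variance is at most $C\gamma_s(j-i)H^2$. For a large constant $C'$, the martingale is thus bounded by $C'H\sqrt x$ except with probability $2n^{-10}$. There are at most $2n^4$ choices of $(s,t,i,j,l)$. Let $\Omega_0$ be the event that all these bounds hold.

Since $e^{\bar b\gamma_0}\le2$, some level satisfies $W_t\le H\le2W_t$, and at that level every indicator equals 1. Moreover, (16) and (19) give $|\mathrm{Rem}|\le C\gamma_s(j-i)W_t$. On $\Omega_0$, therefore,

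$$|w_{t,i}-w_{t,j}|\le W_s+C_0\sqrt x\,W_t.$$

Apply this to the two indices at which the maximum and the minimum in (20) are attained. □

LEMMA A.4. *There is a nonrandom sequence $\eta\to0$, not depending on the problem, such that $D_t\le\eta$ for all $t^*\le t\le n$ on $\Omega_0$.*

PROOF. We first show that, for a constant $C_1$ and $y_s=1+m\gamma_s\log n$,

$$\Gamma_t-\Gamma_s\ge D_s+C_1y_s\quad\Longrightarrow\quad D_t\le C_1y_s. \tag{21}$$

Let $l=\lfloor(16C_0^2\gamma_s\log n)^{-1}\rfloor$, which is at least 1 by (5). Cover $\{1,\dots,m\}$ by $N\le Cy_s$ intervals $[i,j]$ with $j-i\le l$, consecutive intervals sharing an endpoint. By (20), if the maximum of $w_t$ on an interval is at least $4\max_kw_{s,k}$, then its minimum there is at least half that maximum.

Choose $C_1$ so that $C_1y_s\ge(N+1)\log2$. Under the hypothesis of (21), inequality (14) gives $\max_kw_{t,k}\ge2^{N+1}\max_kw_{s,k}$. Start from an interval containing the largest $w_{t,k}$ and proceed outward. Each interval loses at most a factor 2, so every interval has maximum at least $4\max_kw_{s,k}$. Hence $D_t\le N\log2$, proving (21).

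Next we follow the successive halvings of the gain. Put

$$A=\frac{\sqrt n}{m\log n}\to\infty,\qquad z_k=2^{-k}\gamma_0\sqrt n,\qquad s_k=\min\{t:\sqrt n\,\gamma_t\le z_k\}.$$

Let $k^*$ be the first $k$ with $z_k\le\min(m,\sqrt A)$. Since $z_0\gg m$, we have $k^*\ge1$ and $z_{k^*}\to\infty$, so $s_{k^*}<t^*$. Consecutive gains have ratio tending uniformly to 1, so $\sqrt n\gamma_{s_k}\ge3z_k/4$. By (12),

$$\Gamma_{s_{k+1}}-\Gamma_{s_k}\ge z_k/4,\qquad\text{while}\qquad y_{s_k}\le1+z_k/A.$$

We claim that $D_{s_{k+1}}\le C_1(1+z_k/A)$ for all $k<k^*$. For $k=0$, we have $D_{s_k}\le Bm$. For $k\ge1$, the inductive hypothesis gives $D_{s_k}\le C_1(1+2z_k/A)$. In both cases $D_{s_k}+C_1y_{s_k}=o(z_k)$, uniformly in $k<k^*$, so (21) proves the claim.

Finally, take $s=s_{k^*}$. Then $D_s\le2C_1$ and $m\gamma_s\log n\le A^{-1/2}$. Apply (20) to the whole range $[1,m]$, and use (12) and (14). For all $t^*\le t\le n$,

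$$1-e^{-D_t}\le\exp(2C_1+1-3z_{k^*}/4)+C_0A^{-1/4}\to0.\qquad\square$$

PROOF OF THEOREM A.2. Put $\varepsilon=m/\sqrt n\to0$. By (12), (13) and (16), whenever $u\le n$ and $D_u\le\eta$,

$$\gamma_u\rho_{u,k}\le(1+o(1))\frac{\bar w_n}{cn\min(\pi_k,\pi_{k+1})}. \tag{22}$$

We bound the three terms of (18), with $s=t^*$ and $t=n$.

By (12) and (13), $\bar w_{t^*}=O(\varepsilon)\bar w_n$. On $\Omega_0$, the initial difference is therefore at most $(e^\eta-1)\bar w_{t^*}=o(\varepsilon)\bar w_n$.

For the remainder, use (19), (22) and $\sum_{u=t^*+1}^{n-1}(1-\gamma_{u+1}/\gamma_u)\le\log(\gamma_{t^*}/\gamma_n)$. On $\Omega_0$ they give

$$|\mathrm{Rem}|\le C\{n^{-1/2}+\varepsilon^2\log(1/\varepsilon)\}\bar w_n=o(\varepsilon)\bar w_n.$$

On $\Omega_0$, the martingale in (18) equals $M^*=\sum_{u=t^*+1}^n\xi_uI(D_u\le\eta)$. Telescoping (15) up to the last time at which $D_u\le\eta$ shows that, on every sample path,

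$$\sum_{u=t^*+1}^n\tau_{u,k}I(D_u\le\eta)\le(1+\bar b\gamma_0)e^\eta\bar w_n.$$

Together with (17) and (22), this yields

$$E(M^*)^2\le(1+o(1))\,\bar w_n^2\,\frac2{cn}\sum_{k=i}^{j-1}\frac1{\min(\pi_k,\pi_{k+1})}=O(\varepsilon^2)\bar w_n^2.$$

On $\Omega_0$ we also have $|\log(w_{n,j}/w_{n,i})|\le e^\eta|w_{n,j}-w_{n,i}|/\bar w_n$. Minkowski's inequality now bounds the contribution of $\Omega_0$ by the right side of (9). The error is always $O(n)$, so the complement contributes $O(n^{-2})=o(\varepsilon^2)$. □

**A.5. Proof of Theorem A.3.** Put $K_0=L$ for $\mathcal G_{\rm all}$, and $K_0=\min\{L,(n/m)^{1/(2\alpha)}\}$ for $\mathcal G_\alpha$. Then $K_0\to\infty$, and both assertions in (8) read

$$R_{\rm p}\sim\frac{m\log K_0}{\pi cn}. \tag{23}$$

*Lower bound.* Fix $\epsilon\in(0,1)$ and let $K=K_0^{1-\epsilon}$. Choose one $k$ from each pair $\pm k\in\mathbb Z^2$ with $0<|k|\le K$. Let $e_a$ run over the functions $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$, and let $k_a$ be the frequency of $e_a$. Let $\mathcal H$ be their span, evaluated at $x=i/L$.

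These functions are centered and orthonormal under the uniform law on $V$. Thus the contrasts $F_a(g)=m^{-1}\sum_ig_ie_a(i/L)$ satisfy $\sum_aF_a(\hat g-g)^2\le\ell_{\rm p}$. Take $\phi^a=e_a/|k_a|^2$. Then

$$\sum_aF_a(\phi^a)=\Sigma:=\sum_{0<|k|\le K}|k|^{-2}\sim2\pi\log K.$$

Pairing sines with cosines gives, at every $i$,

$$\sum_a\sum_{j\sim i}(\phi^a_j-\phi^a_i)^2\le\frac{8\pi^2\Sigma}m,\qquad\sum_a\Big\{\sum_{j\sim i}(\phi^a_j-\phi^a_i)\Big\}^2\le\frac{CK^2}{m^2}=o(1/m). \tag{24}$$

To construct the prior, write $h_z=\sigma\sum_az_ae_a/|k_a|$ with $\sigma^2=(m/n)\log K$. Let $Z$ be a standard Gaussian vector, with density $\varphi$. Bernstein's inequality bounds the sup norm of each first derivative of $h_z$ by $CK\|h_z\|_\infty$. Hence $\|h_z\|_\infty$ is at most twice the maximum of $|h_z|$ over a grid of $O(K^2)$ points. Each $h_Z(x)$ has variance $\sigma^2\Sigma$, so

$$\mu:=E\|h_Z\|_\infty\le C\sigma\log K.$$

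Define the norm $\|z\|=\|h_z\|_\infty/(4\mu)$, and take

$$\nu(z)\propto(1-\|z\|)_+^2\,\varphi(z).$$

By Jensen's inequality the normalizing integral is at least $9/16$. For a unit coordinate vector $u$, the same inequality gives $\sqrt{2/\pi}\,\|u\|\le E\|Z\|=1/4$. Differentiating $\sqrt\nu$ therefore gives

$$\mathcal I_\nu(u)\le4\cdot\tfrac{16}9\big(\|u\|+\tfrac12\big)^2\le8.$$

It follows that $\sum_a\mathcal I_\nu(\phi^a)\le8\Sigma/\sigma^2=o(n\Sigma/m)$.

On the support of $\nu$, $\|h\|_\infty\le C\sqrt{m/n}\,(\log K)^{3/2}$. By Bernstein's inequality, neighboring values differ by at most $CK\|h\|_\infty/L=o(1)$. In the Hölder case, also $\|h\|_{C^\alpha}\le CK^\alpha\|h\|_\infty=o(1)$. Thus Lemma A.1 applies with $\delta\to0$, and (24) gives

$$R_{\rm p}\ge(1-o(1))\frac{\Sigma^2}{2\pi^2cn\Sigma/m}=(1-\epsilon-o(1))\frac{m\log K_0}{\pi cn}.$$

Now let $\epsilon\to0$.

For $\mathcal G_{\rm lin}$, use a fixed prior on $\beta$ and the direction $\phi(x)=x_1$. Take as contrast the inner product with the centered and normalized version of $\phi$. Then $F(\phi)^2\to1/12$ and $\mathcal I_i(\phi)\sim c/(2m)$, so $R_{\rm p}(\mathcal G_{\rm lin})\ge(1/6-o(1))m/(cn)$.

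*Upper bound.* We estimate each difference by an acceptance ratio, following Bennett (1976), and then combine the differences.

Let $y_{ij}=-y_{ji}\in[-B,B]$ be given for neighbors in $V$. A *trial* at $i$ draws $x$ from $f_i$ and $x'$ from $q(x,\cdot)$. If $x'\in E_j$ with $j\sim i$, it records a success for $(i,j)$ with probability

$$\min\Big\{1,\ e^{-y_{ij}}\frac{\psi(x')q(x',x)}{\psi(x)q(x,x')}\Big\}.$$

The probability of such a success is $s_{ij}=a_{ij}(e^{g_j-g_i-y_{ij}})$. By (2) and ($A_2$),

$$s_{ij}/s_{ji}=e^{g_j-g_i-y_{ij}},\qquad s_{ij}\ge ce^{-|g_j-g_i-y_{ij}|}\ge ce^{-2B}. \tag{25}$$

Make the same number $N$ of trials at every site, and let $X_{ij}$ count the successes. With $H(x)=\sum_{l=1}^x1/l$, put

$$\hat\Delta_{ij}=y_{ij}+H(X_{ij})-H(X_{ji}).$$

For $X$ binomial with parameters $N$ and $s$, the formula $H(x)=\int_0^1\{1-(1-u)^x\}u^{-1}du$ gives

$$EH(X)=H(N)+\log s+\sum_{l>N}(1-s)^l/l.$$

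By (25), $\hat\Delta_{ij}$ therefore estimates $g_j-g_i$ with bias $O(e^{-N/C})$. Furthermore, $H(X)-X/(Ns)$ is within $O(1/N)$ of a constant in $L^2$, uniformly for $s\ge ce^{-2B}$. This follows by Taylor expansion on the event $|X-Ns|\le Ns/2$, whose complement has exponentially small probability.

Run the procedure twice. The pilot uses $y=0$ and $\lfloor\sqrt{n/m}\rfloor$ trials per site. Its estimates, clipped to $[-B,B]$, serve as $y$ for the main run, which uses $N\sim n/m$ trials per site within the remaining budget. Each pilot estimate is consistent, uniformly over edges and problems. Hence (25) gives $E(1/s_{ij})\le(1+o(1))/c$ in the main run.

Orient the edges, and let $\nabla$ be the incidence matrix. Write $\hat\Delta=\nabla g+\chi+\zeta$, where $\chi$ is the bias conditional on the pilot. Given the pilot, counts at different sites are independent. At site $i$ they are multinomial, with covariance at most $N\operatorname{diag}(s_{ij})$. For any edge vector $u$, extended by $u_{ji}=-u_{ij}$, we obtain

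$$E(u^T\zeta)^2\le(1+o(1))\sum_i\sum_{j\sim i}u_{ij}^2\,E\frac1{Ns_{ij}}\le\frac{2+o(1)}{cN}\,|u|^2. \tag{26}$$

Let $\Pi$ be the orthogonal projection onto a $p$-dimensional subspace of $\mathbb R^V$ containing the constants. With $\nabla^+$ the Moore–Penrose inverse, set

$$\hat g=g^0+\Pi(\nabla^+\hat\Delta-g^0).$$

Up to a constant vector,

$$\hat g-g=\Pi\nabla^+\zeta+\Pi\nabla^+\chi-(I-\Pi)(g-g^0). \tag{27}$$

The eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{m-1}$ of $\nabla^T\nabla$ are the numbers

$$4\sin^2\frac{\pi k_1}{2L}+4\sin^2\frac{\pi k_2}{2L},\qquad0\le k_1,k_2<L.$$

Counting lattice points gives $\lambda_l\ge l/(Cm)$ for all $l$, and $\lambda_l\sim4\pi l/m$ when $1\ll l\ll m$. It follows that

$$\frac1m\sum_{l=1}^{p-1}\frac1{\lambda_l}\le(1+o(1))\frac{\log p}{4\pi}\qquad\text{as }p\to\infty, \tag{28}$$

because the indices below $\log p$ or above $p/\log p$ contribute only $O(\log\log p)$.

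The trace of a positive semidefinite matrix on a subspace of dimension $p-1$ is at most the sum of its $p-1$ largest eigenvalues. Hence (26) gives

$$\frac1mE|\Pi\nabla^+\zeta|^2\le\frac{2+o(1)}{cN}\cdot\frac1m\sum_{l=1}^{p-1}\frac1{\lambda_l}. \tag{29}$$

The bias is negligible, since $N\gg\log m$ implies $m^{-1}|\nabla^+\chi|^2\le Cme^{-N/C}=o(1/N)$.

It remains to choose $\Pi$. If $K_0=L$, take $\Pi=I$. Otherwise, project onto the piecewise polynomials of degree at most $\alpha$ on $\lceil K_0\rceil^2$ congruent squares. Then $p=O(K_0^2)$. By Taylor's theorem, the last term of (27) has mean square $O(K_0^{-2\alpha})=O(m/n)$, which is negligible in (23). In both cases, (27)–(29) give the upper bound in (23).

For $\mathcal G_{\rm lin}$, project onto the span of $1$ and $x_1$. The last term of (27) vanishes, and (29) with $p=2$ gives a risk of $O(m/n)$. □

## REFERENCES

Barooah, P. and Hespanha, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* **27**(4) 57–74.

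Belardinelli, R. E. and Pereyra, V. D. (2007). Fast algorithm to calculate density of states. *Phys. Rev. E* **75** 046701.

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22** 245–268.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2014). Efficiency of the Wang–Landau algorithm: A simple test case. *Appl. Math. Res. Express*. arXiv:1310.6550.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* **84** 2297–2327. arXiv:1207.6880.

Fort, G., Jourdain, B., Lelièvre, T. and Stoltz, G. (2017). Self-healing umbrella sampling: Convergence and efficiency. *Stat. Comput.* **27** 147–168.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

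Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82** 711–732.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

Jourdain, B., Lelièvre, T. and Zitt, P.-A. (2021). Convergence of metadynamics: Discussion of the adiabatic hypothesis. *Ann. Appl. Probab.* **31**. arXiv:1904.08667.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. In *Proceedings of the 31st Conference on Learning Theory*. arXiv:1608.04223.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. Ser. B* **65** 585–618.

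Liang, F. (2009). Improving SAMC using smoothing methods: Theory and applications to Bayesian model selection problems. *Ann. Statist.* **37** 2626–2654.

Liang, F., Liu, C. and Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* **102** 305–320.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Tan, Z. (2017). Optimally adjusted mixture sampling and locally weighted histogram analysis. *J. Comput. Graph. Statist.* **26** 54–65.

Wang, F. and Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* **86** 2050–2053.

Zhang, C., Drake, J. A., Ma, J. and Pettitt, B. M. (2017). Optimal updating magnitude in adaptive flat-distribution sampling. *J. Chem. Phys.* **147** 174105.
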